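\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathbf G}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Ns}{\mathcal N}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Ds}{\mathcal D}
\newcommand{\e}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\om}{\omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}

\title[Strong stabilization with uncountable imaginary spectrum]
{Strong stabilization of almost impedance passive systems with uncountable imaginary spectrum: a criterion and counterexamples}
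\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an almost impedance passive system node on separable Hilbert spaces, with semigroup generator $A$ and transfer function $\G$, under the feedback $u=-\ka y+v$ with small $\ka>0$. Curtain and Weiss proved that approximate observability gives closed-loop strong stability if $\sigma(A)\cap i\R$ is countable. We give a necessary and sufficient condition, assuming only that $\liminf_{\e\downarrow0}\|\Re\G(\e+i\om)\|<\infty$ for almost every $\om$. This assumption holds, for instance, if the input space is finite-dimensional or if $\sigma(A)\cap i\R$ is a null set. The condition is that the open-loop semigroup is the orthogonal sum of a strongly stable semigroup and an approximately observable unitary group with singular spectrum. In the opposite direction, let $A$ be any generator of a contraction semigroup for which $\sigma(A)\cap i\R$ has positive measure. We construct a compact $B$ with dense range such that $A-\ka BB^*$ does not generate a strongly stable semigroup for any $\ka>0$. Hence the conclusion of Curtain and Weiss holds for all approximately observable, almost impedance passive nodes with a given contraction generator $A$ if and only if $\sigma(A)\cap i\R$ is a null set.
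\end{abstract}

\maketitle

\section{The main results}

This paper takes up the stabilization problem of Curtain and Weiss \cite{CW}. We keep their class of systems and their feedback, and we determine how far their spectral assumption can be relaxed.

All Hilbert spaces are complex and separable, and $\C_0$ is the open right half-plane. Let $\Sigma$ be a system node with input and output space $U$, state space $X$, semigroup $\T$, generating triple $(A,B,C)$ and transfer function $\G$, see \cite[Section 2]{CW}. We assume throughout that $\Sigma$ is \emph{almost impedance passive}: for some $c\ge0$, its classical trajectories, with input $u$, state $z$ and output $y$, satisfy
\[
\|z(\tau)\|^2-\|z(0)\|^2\le 2\int_0^\tau\bigl(\Re\ip{u(t)}{y(t)}+c\|u(t)\|^2\bigr)\,dt\qquad\forall\,\tau>0 .
\]
Then $\T$ is a contraction semigroup. Put $\ka_0=1/c$, with $\ka_0=\infty$ in the \emph{impedance passive} case $c=0$. For $\ka\in(0,\ka_0)$, the feedback $u=-\ka y+v$ produces a well-posed system $\Sigma^\ka$ with a contraction semigroup $\T^\ka$ \cite[Theorem 4.2]{CW}. We write $R(s)=(sI-A)^{-1}$ and
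\[
\Ns=\bigcap_{s\in\C_0}\ker CR(s),\qquad \Ns^d=\bigcap_{s\in\C_0}\ker B^*R(s)^* .
\]
The node is \emph{approximately observable} (in infinite time) if $\Ns=\{0\}$, and \emph{approximately controllable} if $\Ns^d=\{0\}$. By \cite[Theorem 1.3]{CW}, either property makes $\T^\ka$ and $\T^{\ka*}$ \emph{strongly stable}, meaning that all orbits tend to zero, provided that $\sigma(A)\cap i\R$ is countable.

A contraction semigroup is the orthogonal sum of a unitary part and a completely non-unitary part \cite{NF}. We need to split the unitary part further.

\begin{definition}
The \emph{singular subspace} $X_s$ of a contraction semigroup $\T$ consists of those vectors in its unitary part whose spectral measures are singular with respect to Lebesgue measure. We call $\T$ \emph{stable modulo its singular part} if $\T_tx\to0$ as $t\to\infty$, for every $x\perp X_s$.
\end{definition}

The space $X_s$ reduces $\T$, and it is also the singular subspace of $\T^*$. Our first result makes no assumption on $\sigma(A)$. A stronger version is proved in Section 3.

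\begin{theorem}\label{main}
Let $\Sigma$ be almost impedance passive, let $\ka\in(0,\ka_0)$, and suppose that $\Re\G=\frac12(\G+\G^*)$ satisfies
\begin{equation}\label{fin}
\liminf_{\e\downarrow0}\|\Re\G(\e+i\om)\|<\infty\qquad\text{for almost every }\om\in\R .
\end{equation}
Then $\T^\ka$ is strongly stable if and only if $X_s\cap\Ns=\{0\}$ and $\T$ is stable modulo its singular part. Likewise, $\T^{\ka*}$ is strongly stable if and only if $X_s\cap\Ns=\{0\}$ and $\T^*$ is stable modulo its singular part.
\end{theorem}

We shall see that $X_s\cap\Ns=X_s\cap\Ns^d$, so that this space is trivial if $\Sigma$ is approximately observable or approximately controllable. Condition \eqref{fin} holds whenever $\dim U<\infty$. If $\sigma(A)\cap i\R$ is a null set, then \eqref{fin} holds for any $U$, and both $\T$ and $\T^*$ are stable modulo their singular parts. Thus Theorem \ref{main} contains the strong stability statements of \cite[Theorems 1.3 and 5.2]{CW}.

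The second result, proved in Section 4, applies to \emph{every} contraction generator whose imaginary spectrum is not a null set. We denote by $s_n(B)$ the singular values of $B$.

\begin{theorem}\label{counter}
Let $A$ generate a contraction semigroup on $X$, and suppose that $\sigma(A)\cap i\R$ has positive Lebesgue measure. Then there is a compact $B\in\Ls(\ell^2,X)$ with dense range such that, for every $\ka>0$, neither the semigroup generated by $A-\ka BB^*$ nor its dual is strongly stable. In addition, either of the following can be arranged.
\begin{enumerate}
\item $s_n(B)\le b_n$ for all $n$, where $(b_n)$ is any given nonincreasing positive sequence with $\sum b_n^2=\infty$.
\item $\G(s)=B^*R(s)B$ satisfies $\|\Re\G(\e+i\om)\|=O(\gamma(\e))$ as $\e\downarrow0$ for almost every $\om$, where $\gamma$ is any given positive function with $\lim_{\e\downarrow0}\gamma(\e)=\infty$.
\end{enumerate}
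\end{theorem}

The node $(A,B,B^*,\G)$ in this theorem is impedance passive \cite[Proposition 3.15]{CW}. It is approximately observable and controllable, because $B^*$ is injective. We may take for $\T$ the left shift on $L^2[0,\infty)$, so colocated damping can destroy strong stability. We may also take a skew-adjoint $A$ with an orthonormal basis of eigenvectors and eigenvalues dense in an interval.

By part (2), finiteness in \eqref{fin} cannot be replaced by any rate of growth, however slow. Part (1) is also optimal, since no Hilbert--Schmidt $B$ has these properties when $\T$ is stable modulo its singular part (see Section 3). Together, the two theorems identify the exact spectral hypothesis for the result of Curtain and Weiss.

\begin{corollary}\label{exact}
If $A$ generates a contraction semigroup on $X$, then the following are equivalent.
\begin{enumerate}
\item $\sigma(A)\cap i\R$ has Lebesgue measure zero.
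\item For every almost impedance passive node with semigroup generator $A$ that is approximately observable or approximately controllable, and every $\ka\in(0,\ka_0)$, both $\T^\ka$ and $\T^{\ka*}$ are strongly stable.
\item $A-BB^*$ generates a strongly stable semigroup for every compact $B\in\Ls(\ell^2,X)$ with dense range.
\end{enumerate}
\end{corollary}

We now compare these results with the literature. For bounded $B$ and $C=B^*$, strong stabilization was obtained by Benchimol \cite{Ben} when $A$ has compact resolvents, and by Batty and Phong \cite{BP} when $\sigma(A)\cap i\R$ is countable. Countability enters \cite{CW} through the theorem of Arendt and Batty \cite{AB} and Lyubich and Phong \cite{LP}, and it is still assumed in the recent paper of Li, Zhou and Weiss \cite{LZW}. The decay rates of Chill \emph{et al} \cite{CPSST} concern closed-loop generators without imaginary spectrum. For nonlinear feedback, Hastir and Paunonen \cite{HP} take strong stability of the linear closed loop as a hypothesis, which Theorem \ref{main} can be used to check.

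The closest results come from operator theory. Sz.-Nagy and Foias \cite[Proposition II.6.7]{NF} showed that a completely non-unitary contraction and its adjoint are strongly stable if the spectrum meets the unit circle in a null set. The implication (1)$\Rightarrow$(2) in Corollary \ref{exact} can also be obtained by inserting this fact into the proof in \cite{CW}, so the substance of the corollary is the converse. Treil and Liaw \cite{TL} showed that if a completely non-unitary contraction is a trace class perturbation of a unitary operator, then it is strongly stable exactly when that unitary operator is singular. This covers the case of Theorem \ref{main} where $A$ is skew-adjoint and $R(1)B$ is Hilbert--Schmidt. In Theorem \ref{main} the plant may have arbitrary internal dissipation, and the difference of the open-loop and closed-loop resolvents need not be compact.

Our proof of Theorem \ref{main} uses the resolvent approach to stability of Tomilov \cite{Tom}. The construction for Theorem \ref{counter} borrows the partitions from the Weyl--von Neumann--Kuroda theorem \cite{Kur} and an estimate of Pearson \cite{Pea}. It is guided by the way frequent measurements drag a quantum state along a prescribed path \cite{AV}. Sections 5 and 6 give applications of the criterion.

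\section{Some background on passive feedback and contraction semigroups}

In this section we collect the known facts that we need. We always write $s=\e+i\om$ with $\e>0$. By \cite[Theorem 3.6(b)]{CW}, applied with $\G+cI$ in place of $\G$,
\begin{equation}\label{pass}
\e\|R(s)Bu\|^2\le\Re\ip{(\G(s)+cI)u}{u}\qquad\forall\,u\in U .
\end{equation}
Hence, for $\ka\in(0,\ka_0)$, the function $\Sb=(I+\ka\G)^{-1}$ is bounded and analytic on $\C_0$, with $\Re\Sb(s)\ge0$. Let $R^\ka(s)$ be the resolvent of the generator of $\T^\ka$ and let $B^\ka$ be the control operator of $\Sigma^\ka$. The free output of $\Sigma^\ka$ from the initial state $x$ has the Laplace transform $\hat y_x(s)=\Sb(s)CR(s)x$, and
\begin{equation}\label{loop}
R^\ka(s)x=R(s)x-\ka R(s)B\,\hat y_x(s),\qquad R^\ka(s)B^\ka=R(s)B\,\Sb(s),
\end{equation}
see \cite[Section 2]{CW}. According to \cite[(5.3)]{CW}, $\hat y_x$ is in the Hardy space $H^2(\C_0;U)$ and
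\begin{equation}\label{out}
2\ka(1-\ka c)\|\hat y_x\|_{H^2}^2\le\|x\|^2-\lim_{t\to\infty}\|\T^\ka_tx\|^2 .
\end{equation}

The dual node has generating triple $(A^*,C^*,B^*)$ and transfer function $\G(\bar s)^*$. It is almost impedance passive with the same $c$ \cite[Section 4]{Sta}, and its closed-loop semigroup is $\T^{\ka*}$ \cite[Proposition 2.5]{CW}.

We use three forms of Fatou's theorem, each giving limits as $\e\downarrow0$ for almost every $\om$. A nonnegative harmonic function has finite limits. A vector-valued $H^2$ function has limits in norm. A bounded analytic operator-valued function has strong limits. For the last two, see \cite[Chapter V]{NF}.

The next lemma is a form of the resolvent criterion for stability from \cite{Tom}. We include a proof, as we need the existence of the limit.

\begin{lemma}\label{res}
Let $\T$ be a contraction semigroup on $X$, let $x\in X$ and let $x_s$ be the orthogonal projection of $x$ onto $X_s$. Then
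\[
r_x(\om)=\lim_{\e\downarrow0}\e\|R(\e+i\om)x\|^2
\]
exists for almost every $\om$, and
\begin{equation}\label{energy}
\frac1\pi\int_\R r_x(\om)\,d\om=\lim_{t\to\infty}\|\T_tx\|^2-\|x_s\|^2 .
\end{equation}
Thus $\T$ is stable modulo its singular part if and only if, for each $x\in X$, we have $r_x=0$ almost everywhere.
\end{lemma}

\begin{proof}
The form $-2\Re\ip{Az}{z}$ is nonnegative and bounded for the graph norm on $\Ds(A)$. So it equals $\|Lz\|^2$ for a bounded operator $L$ from $\Ds(A)$ to a Hilbert space. For $z\in\Ds(A)$ we have $\int_0^\infty\|L\T_tz\|^2dt=\|z\|^2-\lim\|\T_tz\|^2$. By density and the Paley--Wiener theorem, $h(s)=LR(s)x$ is in $H^2$ and
\[
\frac1{2\pi}\int_\R\|h(i\om)\|^2d\om=\|x\|^2-\lim_{t\to\infty}\|\T_tx\|^2 .
\]
Pairing $x=(sI-A)R(s)x$ with $R(s)x$ gives
\begin{equation}\label{id}
\e\|R(s)x\|^2=\Re\ip{R(s)x}{x}-\tfrac12\|h(s)\|^2 .
\end{equation}
Let $\mu$ be the spectral measure of $x$ for the minimal unitary dilation of $\T$, and let $\mu'$ be the density of its absolutely continuous part. For almost every $\om$,
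\[
\Re\ip{R(s)x}{x}=\int_\R\frac{\e\,d\mu(\lambda)}{\e^2+(\om-\lambda)^2}\longrightarrow\pi\mu'(\om).
\]
The minimal unitary dilation of the completely non-unitary part is absolutely continuous \cite[Theorem II.6.4 and Section III.9]{NF}. Therefore $\int\mu'=\|x\|^2-\|x_s\|^2$. Now let $\e\downarrow0$ in \eqref{id} and then integrate. The last statement follows because the right side of \eqref{energy} equals $\lim\|\T_t(x-x_s)\|^2$.
\end{proof}

\section{A necessary and sufficient condition for strong stabilization}

In this section we prove Theorem \ref{main} under a weaker hypothesis. It is an analogue of weak smoothness in stationary scattering theory \cite[Chapter 5]{Yaf}.

\medskip
\noindent\textbf{Assumption WS.} For almost every $\om\in\R$, \ $\liminf_{\e\downarrow0}\sqrt\e\,\|R(\e+i\om)B\|<\infty$.

\begin{proposition}\label{cases}
Condition \eqref{fin} implies \textup{\textbf{WS}}, both for $\Sigma$ and for its dual. It holds in each of the following cases:
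\begin{enumerate}
\item $\dim U<\infty$;
\item $\sigma(A)\cap i\R$ is a null set;
\item $g\G$ is bounded on $\C_0$ for some nonzero scalar function $g\in H^\infty(\C_0)$.
\end{enumerate}
Moreover, \textup{\textbf{WS}} holds if $R(1)^nB$ is Hilbert--Schmidt for some $n\ge1$.
\end{proposition}

\begin{proof}
The first statement follows from \eqref{pass} and its dual version. In case (1), apply Fatou's theorem to the nonnegative harmonic function $\tr\Re(\G+cI)$. In case (2), $\G$ is continuous at almost every point of $i\R$. In case (3), $g$ has nonzero boundary values almost everywhere.

Suppose that $K=R(1)^nB$ is Hilbert--Schmidt. The resolvent identity gives
\begin{equation}\label{expand}
R(s)B=\sum_{j=1}^n(1-s)^{j-1}R(1)^jB+(1-s)^nR(s)R(1)^nB .
\end{equation}
By \eqref{id}, $\e\|R(s)K\|^2\le\Re\tr(K^*R(s)K)$. The right side is a nonnegative harmonic function, so it has finite limits almost everywhere.
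\end{proof}

\begin{lemma}\label{sing}
For $\ka\in(0,\ka_0)$, the singular subspace of $\T^\ka$ is
\[
X_s^\ka=X_s\cap\Ns=X_s\cap\Ns^d ,
\]
and this space reduces $\T$.
\end{lemma}

\begin{proof}
The space $\Ns$ is closed and $\T$-invariant, and \eqref{loop} shows that $\T^\ka_t=\T_t$ on $\Ns$. Recall also that an invariant subspace on which a contraction acts unitarily reduces that contraction.

If $x\in X_s^\ka$, then $\hat y_x=0$ by \eqref{out}, so $x\in\Ns$. Hence $\T$ acts on $X_s^\ka$ as a unitary group with singular spectrum. It follows that $X_s^\ka$ reduces $\T$ and is contained in $X_s\cap\Ns$.

Conversely, the restriction of $\T$ to $X_s\cap\Ns$ is isometric. Its Wold decomposition has no shift part, since a nonzero vector in such a part would have an absolutely continuous spectral measure. So this restriction is unitary with singular spectrum. It coincides with the restriction of $\T^\ka$, whence $X_s\cap\Ns\subset X_s^\ka$. The same argument for the dual node gives $X_s^\ka=X_s\cap\Ns^d$.
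\end{proof}

The following is a standard property of functions with nonnegative real part.

\begin{lemma}\label{outer}
The boundary value $\Sb(i\om)$ has dense range for almost every $\om$.
\end{lemma}

\begin{proof}
For $\eta>0$ put $\mathbf F_\eta=\Sb(\Sb+\eta I)^{-1}$. Since $\Re\Sb\ge0$, the function $(\Sb+\eta I)^{-1}$ is bounded and analytic, and $\|\mathbf F_\eta(s)\|\le1$. Since $\Sb(1)$ is invertible, $\mathbf F_\eta(1)\to I$ as $\eta\downarrow0$. For $u\in U$, the Poisson formula gives
\[
\int_\R\|\mathbf F_\eta(i\om)u-u\|^2\frac{d\om}{\pi(1+\om^2)}\le2\|u\|^2-2\Re\ip{\mathbf F_\eta(1)u}{u}\longrightarrow0 .
\]
So $\mathbf F_\eta(i\om)u\to u$ almost everywhere along some sequence $\eta\to0$. Hence $u$ is in the closure of the range of $\Sb(i\om)$ for almost every $\om$. Now let $u$ run through a countable dense set.
\end{proof}

\begin{theorem}\label{strong}
Let $\Sigma$ be almost impedance passive and satisfy \textup{\textbf{WS}}, and let $\ka\in(0,\ka_0)$. Then $\T^\ka$ is stable modulo its singular part if and only if $\T$ is. Consequently, $\T^\ka$ is strongly stable if and only if $X_s\cap\Ns=\{0\}$ and $\T$ is stable modulo its singular part.
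\end{theorem}

\begin{proof}
Put $\Phi(s)=\sqrt\e\,R(s)B$. For almost every $\om$, fix a sequence $s_n=\e_n+i\om$ with $\e_n\downarrow0$ and $\sup_n\|\Phi(s_n)\|<\infty$. The sequence may depend on $\om$. We claim that if one of $\T$ and $\T^\ka$ is stable modulo its singular part, then
\begin{equation}\label{claim}
\Phi(s_n)\to0\ \text{ strongly, for almost every }\om .
\end{equation}
By the uniform bound, it suffices to check convergence on a dense subset of $U$. Let $U_0$ be a countable dense subset of $U$.

(a) Suppose that $\T$ is stable modulo its singular part. Use \eqref{expand} with $n=1$ and Lemma \ref{res} with $x=R(1)Bu$. We find that for almost every $\om$, $\Phi(\e+i\om)u\to0$ for all $u\in U_0$. This proves \eqref{claim}.

(b) Suppose that $\T^\ka$ is stable modulo its singular part. The reasoning in (a), applied to $\Sigma^\ka$, together with \eqref{loop}, shows that for almost every $\om$,
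\[
\Phi(s)\Sb(s)u=\sqrt\e\,R^\ka(s)B^\ka u\to0\qquad\forall\,u\in U_0 .
\]
Since $\Sb(s_n)u\to\Sb(i\om)u$ and the operators $\Phi(s_n)$ are uniformly bounded, we get $\Phi(s_n)\Sb(i\om)u\to0$. By Lemma \ref{outer}, $\Sb(i\om)U_0$ is dense for almost every $\om$. So \eqref{claim} holds again.

(c) Fix $x\in X$. For almost every $\om$ the sequence $\hat y_x(s_n)$ converges in norm, so \eqref{claim} and \eqref{loop} give
\[
\sqrt{\e_n}\,R(s_n)x-\sqrt{\e_n}\,R^\ka(s_n)x=\ka\,\Phi(s_n)\hat y_x(s_n)\to0 .
\]
The limits $r_x(\om)$ for $\T$ and for $\T^\ka$ exist almost everywhere, so they are equal almost everywhere. One of them vanishes by hypothesis, hence so does the other. Lemma \ref{res} yields the first statement, and Lemma \ref{sing} then yields the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{cases}, Theorem \ref{strong} applies to $\Sigma$ and to its dual. For the dual, use also $X_s\cap\Ns^d=X_s\cap\Ns$.
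\end{proof}

\section{Colocated feedback that fails to stabilize}

In this section we prove Theorem \ref{counter}. The idea is that a finite but very fine set of frequencies imitates a continuum for a long time. We use a sequence of ever finer imitations. The damping passes a wave from each one to the next before its discreteness is felt, and does so slowly enough for part of the energy to survive.

We write $Y_1\equiv Y_2$ if $Y_1-Y_2$ is of trace class. The first lemma is a test for instability. Part (b) of its proof adapts Pearson's argument \cite{Pea}; for scattering theory with contraction semigroups see Davies \cite{Dav}.

\begin{lemma}\label{test}
Let $T$ be a contraction on $X$, and let $Z\in\Ls(U,X)$ satisfy
\begin{equation}\label{adm}
\sum_{j\ge0}\|Z^*T^{*j}x\|^2\le c_1\|x\|^2\qquad\forall\,x\in X
\end{equation}
for some $c_1>0$. Let $\Theta'$ be a subset of the unit circle of positive measure, and let $M$ be multiplication by the variable $\zeta$ on $L^2(\Theta')$. Suppose that $TJ-JM\equiv ZF$ for an isometry $J:L^2(\Theta')\to X$ and a Hilbert--Schmidt operator $F$. Then $T^{*n}$ does not tend to zero strongly.
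\end{lemma}

\begin{proof}
We use normalized Lebesgue measure $m$ on the circle.

(a) First we remove the term $ZF$. There is $g\in L^2(\Theta';U)$ such that $Ff=\int fg\,dm$. Replacing $\Theta'$ by a subset of positive measure, we may assume that $g$ is bounded. By Parseval's identity,
\[
\sum_{n\in\mathbb Z}\|FM^nf\|^2=\|fg\|_{L^2}^2\le\|g\|_\infty^2\|f\|^2 .
\]
By \eqref{adm}, the map $(u_j)\mapsto\sum_{j\ge0}T^jZu_j$ is bounded from $\ell^2(U)$ to $X$. Hence
\[
Yf=\sum_{j\ge0}T^jZFM^{-j-1}f
\]
defines a bounded operator. It satisfies $YM-TY=ZF$, and $YM^nf\to0$ as $n\to-\infty$. Put $J_1=J+Y$ and $f_n(\zeta)=\zeta^n$. Then $N=TJ_1-J_1M$ is of trace class, and
\begin{equation}\label{alive}
\|J_1f_n\|^2\to m(\Theta')>0\qquad\text{as }n\to-\infty .
\end{equation}

(b) Let $N=\sum_j\nu_j\ip{\cdot}{\phi_j}\psi_j$ be the Schmidt expansion of $N$, and put
\[
\eta_p=\sum_j\nu_j\Bigl(\sum_{n<p}|\ip{f_n}{\phi_j}|^2\Bigr)^{1/2}\qquad(p\in\mathbb Z).
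\]
We have $\sum_n|\ip{f_n}{\phi}|^2=\|\phi\|^2$ for every $\phi\in L^2(\Theta')$. So $\eta_p$ decreases to $0$ as $p\to-\infty$. Moreover, the Cauchy--Schwarz inequality gives, for any bounded $V:L^2(\Theta')\to X$,
\begin{equation}\label{ros}
\sum_{n<p}|\ip{Nf_n}{Vf_n}|\le\sum_j\nu_j\sum_{n<p}|\ip{f_n}{\phi_j}|\,|\ip{V^*\psi_j}{f_n}|\le\|V\|\,\eta_p .
\end{equation}
Fix an integer $k\ge1$. The operator
\[
D=T^kJ_1M^{-k}-J_1=\sum_{j=0}^{k-1}T^jNM^{-j-1}
\]
is compact, so $d_n=Df_n\to0$ as $n\to-\infty$. Put $V=TD+DM$, so that $\|V\|\le4\|J_1\|$. Then
\[
d_{n+1}-Td_n=Nf_n-T^kNf_{n-k},\qquad d_{n+1}+Td_n=Vf_n .
\]
Since $T$ is a contraction,
\[
\|d_{n+1}\|^2-\|d_n\|^2\le\|d_{n+1}\|^2-\|Td_n\|^2
\le|\ip{Nf_n}{Vf_n}|+|\ip{Nf_{n-k}}{T^{*k}VM^kf_{n-k}}| .
\]
Summing over $n<p$ and using \eqref{ros} twice, we obtain
\[
\|T^kJ_1f_{p-k}-J_1f_p\|^2\le8\|J_1\|\,\eta_p\qquad\forall\,k\ge1 .
\]
By \eqref{alive} we can choose $p$ such that $x=J_1f_p$ satisfies $\|x\|^2>32\|J_1\|\eta_p$. Then $|\ip{J_1f_{p-k}}{T^{*k}x}|\ge\|x\|^2/2$ for all $k\ge1$, so $T^{*k}x$ does not tend to zero.
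\end{proof}

The next lemma contains the main construction. It places an absolutely continuous operator inside a diagonal one, up to an error that factors through the control operator.

\begin{lemma}\label{model}
Let $\Theta\subset\R$ be compact, of positive measure, and let $H$ be multiplication by $\om$ on $L^2(\Theta)$. Let $(\delta_j)$ be a nonincreasing positive sequence with $\delta_j\to0$ and $\sum\delta_j=\infty$. Put $\mathcal H=L^2(\Theta)\otimes\ell^2$. Then there exist
\begin{itemize}
\item a self-adjoint $\Lambda\in\Ls(\mathcal H)$ with an orthonormal basis of eigenvectors and all its eigenvalues in $\Theta$,
\item an isometry $J_0:L^2(\Theta)\to\mathcal H$,
\item compact operators $B_1,B_2:\ell^2\to\mathcal H$ with $s_j(B_1)^2,\,s_j(B_2)^2\le\delta_j$ for all $j$,
\item Hilbert--Schmidt operators $F_1,F_2:L^2(\Theta)\to\ell^2$,
\end{itemize}
such that $J_0^*B_1$ and $J_0^*B_2$ are Hilbert--Schmidt and
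\begin{equation}\label{inter}
\Lambda J_0-J_0H\equiv B_1F_1+B_2F_2 .
\end{equation}
\end{lemma}

\begin{proof}
(a) We make $H$ block tridiagonal, modulo the trace class. Take an interval of length $l$ containing $\Theta$. We choose finite partitions $\{I_j: j\in\mathcal I_k\}$, $k\ge1$, of it into intervals, each refining the previous one, with pairwise disjoint index sets $\mathcal I_k\subset\mathbb N$, such that
\[
|I_j|\le\delta_j,\qquad\max_{j\in\mathcal I_{k+1}}|I_j|\le2^{-k}/\#\mathcal I_k .
\]
To get the next partition, start at a sufficiently large index $j$, beyond all those used so far. Cut the current intervals successively into pieces of lengths $\delta_j,\delta_{j+1},\dots$, shortening the last piece in each interval. This terminates because $\sum\delta_j=\infty$.

Let $E_k$ be the orthogonal projection onto the functions that are constant on each $I_j\cap\Theta$, $j\in\mathcal I_k$. Put $E_0=0$ and $Q_k=E_k-E_{k-1}$. The $Q_k$ are mutually orthogonal projections of finite rank, with sum $I$. The operator $(I-E_k)HE_k$ is the orthogonal sum, over $j\in\mathcal I_k$, of operators on $L^2(I_j\cap\Theta)$ of rank at most one and norm at most $|I_j|$. This has two consequences.

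First, $(I-E_{k+1})HQ_k=(I-E_{k+1})HE_{k+1}Q_k$ has trace norm at most $2^{-k}$. Subtracting all these operators and their adjoints from $H$, we get
\[
H\equiv H'=\sum_{k\ge1}\bigl(Q_kHQ_k+K_k+K_k^*\bigr),\qquad K_k=Q_{k+1}HQ_k .
\]
Second, the singular values of $K_k=Q_{k+1}(I-E_k)HE_kQ_k$ are dominated by the numbers $|I_j|$, $j\in\mathcal I_k$, arranged in decreasing order. So the Schmidt expansion of $K_k$ can be indexed by a set $\mathcal I_k'\subset\mathcal I_k$ in such a way that
\[
K_k=\sum_{j\in\mathcal I'_k}\tau_j\ip{\cdot}{\phi_j}\psi_j,\qquad0<\tau_j\le\delta_j,\qquad\sum_{j\in\mathcal I'_k}\tau_j\le l .
\]
Here $Q_k\phi_j=\phi_j$ and $Q_{k+1}\psi_j=\psi_j$. Hence each of the families $(\phi_j)$ and $(\psi_j)$, with $j\in\bigcup_k\mathcal I_k'$, is orthonormal.

(b) We define $J_0$ and $\Lambda$. Let $(e_n)$ be the standard basis of $\ell^2$. For $n=1,2,\dots$ in turn, move along the quarter circle from $e_n$ to $e_{n+1}$ in $n^2$ equal steps. This gives a sequence of real unit vectors $v_1,v_2,\dots$ in which each coordinate is nonzero only finitely often. Write $v_{k+1}-v_k=\theta_kw_k$ with $\theta_k>0$ and $\|w_k\|=1$. Then
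\begin{equation}\label{path}
\sum_k\theta_k^2\le\sum_n n^2\Bigl(\frac{\pi}{2n^2}\Bigr)^2<\infty,\qquad
\ip{w_k}{v_{k+1}}=-\ip{w_k}{v_k}=\frac{\theta_k}2 .
\end{equation}
Define the isometry
\[
J_0f=\sum_{k\ge1}Q_kf\otimes v_k .
\]
Regard $\mathcal H$ as an orthogonal sum of copies of $L^2(\Theta)$. The $n$th component of $J_0$ is $\sum_k\ip{v_k}{e_n}Q_k$, which has finite rank, say $p_n$. Choose a Borel function $\lambda_n:\Theta\to\Theta$ with finitely many values and $|\lambda_n(\om)-\om|\le2^{-n}/(1+p_n)$. Let $\Lambda$ act on the $n$th copy as multiplication by $\lambda_n$. It has an orthonormal basis of eigenvectors, with eigenvalues in $\Theta$. The $n$th component of $(\Lambda-H\otimes I)J_0$ has trace norm at most $2^{-n}$. Therefore
\begin{equation}\label{comm}
\Lambda J_0-J_0H\equiv(H'\otimes I)J_0-J_0H' .
\end{equation}
For $f$ in the range of some $E_n$, a direct computation gives
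\begin{equation}\label{comm2}
(H'\otimes I)J_0f-J_0H'f=\sum_k\theta_k\,(K_k^*f-K_kf)\otimes w_k .
\end{equation}

(c) We factor this expression. For $j\in\mathcal I'_k$ put
\[
B_1e_j=\sqrt{\tau_j}\,\phi_j\otimes w_k,\qquad B_2e_j=\sqrt{\tau_j}\,\psi_j\otimes w_k ,
\]
and let $B_1e_j=B_2e_j=0$ for all remaining $j$. Each of these operators has orthogonal columns, the $j$th of norm at most $\sqrt{\delta_j}$. This gives compactness and the bounds on the singular values. Put
\[
F_1f=\sum_k\sum_{j\in\mathcal I'_k}\theta_k\sqrt{\tau_j}\,\ip{f}{\psi_j}e_j,\qquad
F_2f=-\sum_k\sum_{j\in\mathcal I'_k}\theta_k\sqrt{\tau_j}\,\ip{f}{\phi_j}e_j .
\]
Their squared Hilbert--Schmidt norms are at most $l\sum\theta_k^2<\infty$. The right side of \eqref{comm2} equals $B_1F_1f+B_2F_2f$. By continuity and \eqref{comm}, this proves \eqref{inter}.

Finally, $J_0^*(f\otimes w)=\sum_k\ip{w}{v_k}Q_kf$. By \eqref{path}, for $j\in\mathcal I'_k$,
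\[
J_0^*B_1e_j=-\tfrac12\theta_k\sqrt{\tau_j}\,\phi_j,\qquad J_0^*B_2e_j=\tfrac12\theta_k\sqrt{\tau_j}\,\psi_j .
\]
So $J_0^*B_1$ and $J_0^*B_2$ are Hilbert--Schmidt as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
Let $(b_n)$ be as in (1). We may assume that $b_n\to0$, since otherwise we replace $b_n$ by $\min(b_n,n^{-1/2})$. Put $\delta_j=b_{3j}^2/3$. By monotonicity, $\sum\delta_j=\infty$. Choose a compact set $\Theta\subset\R$ of positive measure, without isolated points, such that $i\Theta\subset\sigma(A)$, and apply Lemma \ref{model}. We write $R=R(1)$.

(a) We embed $\Lambda$ into $A$, modulo the trace class. The Cayley transform $T_0=2R-I$ is a contraction. For $\om\in\Theta$, the number $\zeta_\om=2(1-i\om)^{-1}-1$ is in $\sigma(T_0)$ and on the unit circle, so it is an approximate eigenvalue of $T_0$. The operator $P_\om=2\Re(I-\bar\zeta_\om T_0)$ satisfies
\begin{align*}
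\ip{P_\om x}{x}&=\|(T_0-\zeta_\om I)x\|^2+\|x\|^2-\|T_0x\|^2\\
&=\|(T_0^*-\bar\zeta_\om I)x\|^2+\|x\|^2-\|T_0^*x\|^2 .
\end{align*}
In particular, approximate eigenvectors of $T_0$ for $\zeta_\om$ are approximate eigenvectors of $T_0^*$ for $\bar\zeta_\om$. Using those that belong to another point $\om'\in\Theta$, we see that $|\zeta_\om-\zeta_{\om'}|^2\in\sigma(P_\om)$. As $\om$ is not isolated in $\Theta$, the spectral subspace of $P_\om$ for $[0,\eta]$ is infinite-dimensional for every $\eta>0$.

Let $(h_n)$ be an orthonormal basis of $\mathcal H$ with $\Lambda h_n=\om_nh_n$ and $\om_n\in\Theta$. We can choose, inductively, orthonormal vectors $x_n\in X$ with $\ip{P_{\om_n}x_n}{x_n}\le4^{-n}$. Define an isometry $W:\mathcal H\to X$ by $Wh_n=x_n$. Then
\begin{equation}\label{embed}
RW\equiv W(I-i\Lambda)^{-1},\qquad R^*W\equiv W(I+i\Lambda)^{-1},
\end{equation}
because in each case the difference maps $h_n$ to a vector of norm at most $2^{-n}$.

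(b) We define $B$. Let $(g_j)$ be an orthonormal basis of $X$, and put $B_3e_j=\min(\sqrt{\delta_j},2^{-j})\,g_j$. Identifying $(\ell^2)^3$ with $\ell^2$, let
\[
B=\begin{bmatrix}WB_1&WB_2&B_3\end{bmatrix},\qquad
F=\begin{bmatrix}F_1\\F_2\\0\end{bmatrix},\qquad J=WJ_0 .
\]
Then $B$ is compact with dense range, $J$ is an isometry, and $F$ and $B^*J$ are Hilbert--Schmidt. The operator $BB^*$ is a sum of three nonnegative operators, each with $j$th eigenvalue at most $\delta_j$. Weyl's inequality gives $s_{3j-2}(B)^2\le3\delta_j=b_{3j}^2$. Hence $s_n(B)\le b_n$ for all $n$.

(c) We prove the lack of strong stability. From \eqref{inter} and \eqref{embed},
\begin{equation}\label{open}
RJ(I-iH)\equiv RW(I-i\Lambda)J_0+iRBF\equiv J+iRBF .
\end{equation}
Fix $\ka>0$ and put $R_\ka=(I-A+\ka BB^*)^{-1}$, so that $R_\ka=(I-\ka R_\ka BB^*)R$. Multiplying \eqref{open} on the left by $I-\ka R_\ka BB^*$ gives
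\[
R_\ka J(I-iH)\equiv J+R_\ka B\,(iF-\ka B^*J).
\]
With $T=2R_\ka-I$, $M=2(I-iH)^{-1}-I$ and $Z=2R_\ka B$, this becomes
\[
TJ-JM\equiv ZF',\qquad F'=(iF-\ka B^*J)(I-iH)^{-1},
\]
where $F'$ is Hilbert--Schmidt. The operator $M$ is unitarily equivalent to multiplication by $\zeta$ on $L^2(\Theta')$, where $\Theta'=\{\zeta_\om:\om\in\Theta\}$. For $x\in X$ and $z=R_\ka^*x$,
\[
\|x\|^2-\|T^*x\|^2=-4\Re\ip{(A^*-\ka BB^*)z}{z}\ge\ka\|Z^*x\|^2 .
\]
Summing along an orbit of $T^*$ gives \eqref{adm}. By Lemma \ref{test}, $T^{*n}$ does not tend to zero strongly. A contraction semigroup is strongly stable if and only if the powers of the Cayley transform of its generator tend to zero strongly \cite[Proposition III.9.1]{NF}. So $\T^{\ka*}$ is not strongly stable.

By the second relation in \eqref{embed}, the same argument applies with $(A^*,-H,-\Lambda,-F)$ in place of $(A,H,\Lambda,F)$. So $\T^\ka$ is not strongly stable either. This proves the theorem with property (1).

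(d) To obtain (2), we make a special choice of $(b_n)$. Take integers $0<N_1<N_2<\cdots$ such that $\gamma(\e)\ge k^2$ for $\e\le1/N_k$. Let $(b_n^2)$ consist of consecutive blocks, the $k$th having $N_k$ terms equal to $1/N_k$. For $n$ in the $k$th block put $a_n=b_n^2/k^2$. Then $\sum b_n^2=\infty$ and $\sum a_n<\infty$. Also $b_n^2\le\e+\gamma(\e)a_n$ for all $n$ and $\e$, since $b_n^2>\e$ implies $\gamma(\e)\ge k^2$.

For the corresponding $B$, it follows that $BB^*\le\e I+\gamma(\e)P$, where $P\ge0$ is the trace class operator with the eigenvectors of $BB^*$ and the eigenvalues $a_n$. Put $\Pi=\Re R(s)$, so that $0\le\Pi\le\e^{-1}I$. Then
\[
\|\Re\G(s)\|=\|\Pi^{1/2}BB^*\Pi^{1/2}\|\le1+\gamma(\e)\tr\bigl(P\Re R(s)\bigr).
\]
The trace is a nonnegative harmonic function of $s$, so (2) follows from Fatou's theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
Assume (1). Then \eqref{fin} holds by Proposition \ref{cases}. Since $r_x(\om)=0$ whenever $i\om\in\rho(A)$, Lemma \ref{res} shows that $\T$ is stable modulo its singular part, and the same holds for $\T^*$. Theorem \ref{main} and Lemma \ref{sing} now give (2). Statement (3) is a special case of (2), and (3) implies (1) by Theorem \ref{counter}.
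\end{proof}

\begin{remark}
Theorem \ref{counter} concerns the sufficiency part of Theorem \ref{main}. The necessity part also fails under arbitrarily slow growth of $\Re\G$, as the familiar damped transport equation shows. Let $A=d/d\xi$ on $X=U=L^2(\R)$. Let $B=C$ be multiplication by $b>0$, where
\[
b(\xi)^2=\sum_k\e_ke^{-\e_k|\xi|},\qquad0<\e_{k+1}\le\e_k/2 .
\]
Then $\T$ is unitary and $X_s=\{0\}$. Yet $\T^\ka$ is strongly stable, because $b^2$ is not integrable on any half-line. The integral kernel of $\Re\G(s)$ has modulus $\frac12b(\xi)e^{-\e|\xi-\xi'|}b(\xi')$. Schur's test with the weight $b$ gives
\[
\|\Re\G(s)\|\le\sum_k\min(1,\e_k/\e)\le2+\#\{k:\e_k>\e\},
\]
which grows as slowly as we wish if $(\e_k)$ decreases fast enough.
\end{remark}

\section{A class of systems with complete generalized eigenvectors}

In this section we show that, for modal systems with finitely many inputs, the usual eigenvector test decides strong stability, wherever the eigenvalues accumulate.

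\begin{proposition}\label{modal}
Let $\Sigma$ be almost impedance passive, with $\dim U<\infty$, and let $\ka\in(0,\ka_0)$. Suppose that the generalized eigenvectors of $A$ span a dense subspace of $X$. Then $\T^\ka$ is strongly stable if and only if $Cx\ne0$ for every eigenvector $x$ of $A$ with eigenvalue on $i\R$.
\end{proposition}

\begin{proof}
Since $\T$ is bounded, the generalized eigenvectors for eigenvalues on $i\R$ are eigenvectors. Their closed span $X_p$ reduces $\T$, and $\T$ is unitary on it. The other generalized eigenvectors have orbits tending to zero. So they are orthogonal to $X_p$ and span a dense subspace of $X_p^\perp$. Hence $X_s=X_p$, and $\T$ is stable modulo its singular part. By Lemma \ref{sing}, $X_s\cap\Ns$ reduces $\T$, so it is spanned by eigenvectors. An eigenvector $x$ is in $\Ns$ exactly when $Cx=0$. Now apply Theorem \ref{main}.
\end{proof}

\emph{Example.} Consider the oscillators
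\[
\ddot q_n+d_n\dot q_n+\om_n^2q_n=\beta_nu,\qquad y=\sum_{n\ge1}\beta_n\dot q_n .
\]
Here the $\om_n\ge1$ are distinct, the $d_n\ge0$ are bounded, and the $\beta_n$ are real and nonzero, with $\sum\beta_n^2/\om_n^2<\infty$. This is an impedance passive node on the energy space \cite[Section 6]{CW}. By Proposition \ref{modal}, $u=-\ka y$ stabilizes it strongly for every $\ka>0$. If $(\om_n)$ is dense in $[1,\infty)$ and $d_n\to0$, then $\sigma(A)$ contains every $i\om$ with $|\om|\ge1$.

\section{A class of wave equations with boundary damping}

In this section the input space is infinite-dimensional. Let $\Omega\subset\R^d$, $d\ge2$, be open and connected, and let $\Gamma$ be a nonempty, bounded, relatively open subset of $\partial\Omega$. Near $\overline\Gamma$, we assume that $\partial\Omega$ is a $C^\infty$ hypersurface with $\Omega$ on one side. Elsewhere $\Omega$ may be irregular or unbounded. Consider, in the weak sense,
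\[
\ddot q=\Delta q-q\ \text{ in }\Omega,\qquad\partial_\nu q=u\ \text{ on }\Gamma,\qquad\partial_\nu q=0\ \text{ on }\partial\Omega\setminus\Gamma,\qquad y=\dot q|_\Gamma .
\]
Let $\Delta_N$ be the Neumann Laplacian, defined by its form on $H^1(\Omega)$. Put $A_0=I-\Delta_N$, and let $C_0:H^1(\Omega)\to U=L^2(\Gamma)$ be the trace operator. The equations read $\ddot q+A_0q=C_0^*u$, $y=C_0\dot q$. By \cite[Section 6]{CW}, they define an impedance passive node on $X=H^1(\Omega)\times L^2(\Omega)$, with $A^*=-A$ and $C=B^*$.

\begin{proposition}
For every $\ka>0$, the feedback $u=-\ka y$ stabilizes this system strongly if and only if $\Delta_N$ has no absolutely continuous spectrum.
\end{proposition}

\begin{proof}
For large $n$, elliptic regularity near $\overline\Gamma$ and Sobolev embedding show that $C(I+A)^{-n}$ maps $X$ boundedly into the continuous functions on $\overline\Gamma$. Since $\Gamma$ has finite measure, this operator is Hilbert--Schmidt into $L^2(\Gamma)$. Its adjoint is $R(1)^nB$, so \textbf{WS} holds by Proposition \ref{cases}.

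As $\T$ is unitary, it is stable modulo its singular part exactly when $X_s=X$. Since $A^2=-\operatorname{diag}(A_0,A_0)$, this means that $\Delta_N$ has no absolutely continuous spectrum. By Theorem \ref{strong}, it remains to show that $X_s\cap\Ns=\{0\}$.

This space reduces $\T$, so it suffices to consider $z_0\in X_s\cap\Ns$ with bounded spectral support. The orbit $(q,\dot q)$ of $z_0$ is an entire function of $t$ with values in every $\Ds(A^n)$. The trace $\dot q|_\Gamma$ vanishes for $t\ge0$, hence for all complex $t$. Thus $v(\xi,\tau)=\dot q(\xi,i\tau)$ solves the elliptic equation $v_{\tau\tau}+\Delta v-v=0$ in $\Omega\times\R$. It is smooth up to $\Gamma\times\R$, where $v=\partial_\nu v=0$. By Holmgren's theorem and interior analyticity, $v=0$. So $\dot q=0$ and $A_0q=-\ddot q=0$, whence $z_0=0$.
\end{proof}

\end{document}
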